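\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\toD}{\overset{\mathcal{D}}{\rightarrow}}

\begin{document}

\title[The null limit of R\'enyi monitoring statistics]{A short proof of the null limit of R\'enyi monitoring statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ghezzi, Rossi and Trapani found the null distribution of heavily weighted CUSUM statistics for online changepoint detection in a linear regression with weakly dependent data. We give a short proof of their theorem. Because the regression has an intercept, the statistic is a seminorm of the residuals that vanishes on constant sequences. The triangle inequality then reduces the problem to the location model, which is settled by one moment bound and the martingale functional central limit theorem. The proof needs no strong approximation and no expansion of the least squares estimator. It also allows $o(m^{1/2})$ regressors in a training sample of size $m$, in place of $O(m^{1/4})$, and a slower decay of serial dependence.
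\end{abstract}

\maketitle

\section{Introduction}\label{intro}

Suppose that the data follow the linear regression
\begin{equation}\label{regression}
y_t=\x_t'\beta_t+\epsilon_t,
\end{equation}
where $\x_t$ has $d$ coordinates, the first of which equals one. The coefficients are estimated from a training sample $1\le t\le m$, and each later observation is used to check whether they have changed. This note concerns the limit theorem with which \citet{GRT}, henceforth GRT, calibrate such a procedure.

The framework goes back to \citet{CSW}. \citet{HHKS} compare the CUSUM of the residuals with a boundary indexed by an exponent $\eta<1/2$. GRT take $\eta>1/2$ in order to detect early breaks quickly, and begin testing after $a_m$ new observations. Such weights originate with \citet{Renyi}. They were brought to offline changepoint analysis by \citet{HMR}, and \citet{HTW} use them to monitor GARCH sequences.

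Null limits in this literature are usually obtained in one of two ways; see \citet{AK} and \citet[Remark 2.5]{BK}. The first approximates the partial sums by Wiener processes, with a rate. \citet{HMR} assume such an approximation, and GRT take one from \citet{AHHH}. Their proof, which is the only earlier proof of the theorem known to us, runs through six preliminary lemmas. It also uses moment inequalities of \citet{BHS} and \citet{Moricz}, an expansion of the inverse Gram matrix, and a time change that merges two independent Wiener processes. The second way combines a functional central limit theorem with a H\'ajek--R\'enyi bound, as \citet{KS} do for $\eta<1/2$. We borrow this second strategy and apply it on the time scale $a_m$ instead of $m$.

\medskip

\textit{The null hypothesis and the contribution of this note}

\medskip

With a monitoring horizon of length $T_m$, the null hypothesis is
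\begin{equation}\label{null}
H_0:\ \beta_t=\beta_0\quad\text{for }m<t\le m+T_m .
\end{equation}
We prove Theorem 1 of GRT, the limit under $H_0$, in full and under weaker conditions. Two observations make the proof short.

First, the training residuals sum to zero, so the statistic is \textit{exactly} a seminorm $N_m$ of the residuals that ignores additive constants. Hence
\[
\bigl|N_m(\widehat\epsilon)-N_m(\epsilon)\bigr|\le\sum_{j=1}^d\bigl|\widehat\beta_{m,j}-\beta_{0,j}\bigr|\,N_m(x_j),
\]
where $x_j$ is the $j$-th regressor. A single lemma on scalar sequences then handles the errors and every regressor. The role of the intercept is classical: it appears in asymptotic form in \citet{PK}, in \citet{HHKS} and in GRT. Using it as an exact identity is what removes the expansions and improves the condition on $d$.

Second, heavy weights make the training mean negligible. The limit therefore involves only one partial sum process, and no joint limit of the training and monitoring samples is needed. One inequality, (\ref{key}) below, gives both the limit of $N_m(\epsilon)$ and the boundedness of $N_m(x_j)$.

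Serial dependence is handled by the martingale decomposition of \citet{Gordin}, which we derive in a few lines. Only textbook results are quoted.

Section \ref{model} lists the assumptions, Section \ref{detection} states the theorem, and Section \ref{conclusions} comments on the method. Appendix \ref{lemmas} contains two lemmas, and Appendix \ref{proofs} deduces the theorem from them.

NOTATION. We write $|X|_\nu=(E|X|^\nu)^{1/\nu}$, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_{\min}$ for the smallest singular value. Weak convergence is denoted by $\toD$, and $W$ is a standard Wiener process. The letter $c$ stands for finite constants that depend only on $\eta$ and on the constants $(K,a)$ of Definition \ref{bernoulli}.

\section{Model and assumptions}\label{model}

Let $\{e_t,-\infty<t<\infty\}$ be i.i.d.\ innovations with values in an arbitrary measurable space, and let $\{\widetilde e_t\}$ be an independent copy of this sequence.

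\begin{definition}\label{bernoulli}
For a measurable real function $h$, put $z_t=h(e_t,e_{t-1},\ldots)$ and
\[
\widetilde z_{t,\ell}=h(e_t,\ldots,e_{t-\ell+1},\widetilde e_{t-\ell},\widetilde e_{t-\ell-1},\ldots).
\]
We call $\{z_t\}$ an $L_\nu$-decomposable Bernoulli shift with constants $(K,a)$ if $|z_t|_\nu\le K$ and $|z_t-\widetilde z_{t,\ell}|_\nu\le K\ell^{-a}$ for all $\ell\ge1$.
\end{definition}

In (\ref{regression}), $x_{1,t}=1$. The other regressors and their number may change with $m$, while the error sequence is fixed.

\begin{assumption}\label{shifts}
The sequences $\{\epsilon_t\}$ and $\{x_{j,t}\}$, $1\le j\le d$, are $L_4$-decomposable Bernoulli shifts with constants $K$ and $a>1$ that do not depend on $j$ or $m$.
\end{assumption}

\begin{assumption}\label{exogeneity}
(i) $E(\x_t\epsilon_t)=\mathbf 0$, and in particular $E\epsilon_t=0$; (ii) $\bC=E(\x_t\x_t')$ satisfies $s_{\min}(\bC)\ge\lambda$ for a fixed $\lambda>0$.
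\end{assumption}

These are Assumptions 1 and 2 of GRT, with $a>2$ relaxed to $a>1$. We have written out two conventions that GRT use in the proofs of their Lemmas B.2, B.4 and B.5. All series are driven by one, possibly vector valued, i.i.d.\ sequence, and the constants are uniform as $d$ grows. Without these conventions the theorem would be false.\footnote{For the first, let $\epsilon_t$ be i.i.d.\ standard normal and $x_{2,t}=\xi\epsilon_t$, with a single independent random sign $\xi$. Each series is i.i.d.\ and the two are uncorrelated, yet all residuals vanish. For the second, take independent standardised regressors with $P(x_{j,t}\neq0)=2^{-j}$, $j\ge2$, and $d=\lfloor m^{1/4}\rfloor$. The Gram matrix is then singular with probability tending to one.}

\section{Sequential detection of changepoints}\label{detection}

The training sample is taken to be free of breaks.

\begin{assumption}\label{training}
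$\beta_1=\cdots=\beta_m=\beta_0$.
\end{assumption}

Let $\widehat\beta_m$ be a least squares estimator based on the training sample, and set $\widehat\epsilon_t=y_t-\x_t'\widehat\beta_m$ for all $t\ge1$. The detector and the boundary function are
\[
Q(m;k)=\sum_{t=m+1}^{m+k}\widehat\epsilon_t,\qquad
g_\eta(m;k)=\sigma m^{1/2}\Bigl(1+\frac km\Bigr)\Bigl(\frac{k}{m+k}\Bigr)^{\eta}.
\]
Here $\sigma^2=\lim_{n\to\infty}n^{-1}E(\sum_{t=1}^n\epsilon_t)^2$. This limit exists by Lemma \ref{gordin}, and it is assumed positive so that we can divide by $g_\eta$. The two are compared for $a_m\le k\le T_m$.

\begin{assumption}\label{horizon}
$a_m\to\infty$ and $a_m/\min\{m,T_m\}\to0$.
\end{assumption}

\subsection{Asymptotics under the null}

Put $r_m=a_m/(a_m+m)$.

\begin{theorem}\label{main}
Suppose that $H_0$ and Assumptions \ref{shifts}--\ref{horizon} hold, and that $d=o(m^{1/2})$. Then, for every $\eta>1/2$, as $m\to\infty$,
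\begin{equation}\label{limit}
r_m^{\eta-1/2}\max_{a_m\le k\le T_m}\frac{|Q(m;k)|}{g_\eta(m;k)}\ \toD\ \sup_{1\le u<\infty}\frac{|W(u)|}{u^\eta}.
\end{equation}
\end{theorem}

Theorem 1 of GRT is the case $a>2$ and $d=O(m^{1/4})$. As there, $a_m$ may diverge arbitrarily slowly, and $T_m$ may be of smaller or larger order than $m$.

The proof is organised around one functional. Let
\begin{equation}\label{weight}
w_m(k)=\frac{\sigma r_m^{\eta-1/2}}{g_\eta(m;k)}=r_m^{\eta-1/2}\,m^{1/2}\,k^{-\eta}\,(m+k)^{\eta-1}.
\end{equation}
For a real sequence $z=\{z_t\}$ with training mean $\bar z_m=m^{-1}\sum_{t=1}^m z_t$, define
\begin{equation}\label{seminorm}
N_m(z)=\max_{a_m\le k\le T_m}w_m(k)\,\Bigl|\sum_{t=m+1}^{m+k}(z_t-\bar z_m)\Bigr| .
\end{equation}
As a maximum of absolute values of linear forms, $N_m$ is a seminorm. It does not change when a constant is added to $z$. Up to the factor $\sigma$, it is the statistic that one would use to monitor the mean of $z$.

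\section{Conclusions and discussion}\label{conclusions}

Theorem \ref{main} follows from its own special case, the location model, applied to the errors and to each regressor. Apart from the first normal equation, the proof uses only one property of the estimator, namely $d^{1/2}\|\widehat\beta_m-\beta_0\|=o_P(1)$. Fourth moments serve only to verify this. For a fixed set of regressors it follows from the ergodic theorem, so in that case $L_4$ can be replaced by $L_2$ in Assumption \ref{shifts}. No bound below depends on $T_m$, so the proof also covers open-ended monitoring, $T_m=\infty$.

We have not revisited the further results of GRT on variance estimation, power, detection delays, dynamic regressors and veto-based rules.

\appendix
\numberwithin{equation}{section}

\section{Preliminary lemmas}\label{lemmas}

Besides Doob's $L_2$ inequality and the continuous mapping theorem, we use Theorems 18.3 and 3.2 of \citet{Billingsley}, in the following forms.

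\begin{itemize}
\item[(F1)] If $\{D_t\}$ is a stationary ergodic martingale difference sequence in $L_2$, then $n^{-1/2}\sum_{t=1}^{\lfloor nu\rfloor}D_t\toD|D_0|_2W(u)$ in $D[0,L]$, for every integer $L\ge1$.
\item[(F2)] Suppose that $X_{m,L}\toD Y_L$ as $m\to\infty$ for each $L$, that $Y_L\toD Y$ as $L\to\infty$, and that $\lim_L\limsup_m|X_m-X_{m,L}|_2=0$. Then $X_m\toD Y$.
\end{itemize}

The first lemma is classical, and its proof is the method of \citet{Gordin}; see also \citet[Chapter 5]{HH}.

\begin{lemma}\label{gordin}
Let $\{z_t\}$ be a centred $L_2$-decomposable Bernoulli shift with $a>1$, and let $S_k=\sum_{t=1}^kz_t$. Then
\begin{itemize}
\item[(i)] $E\max_{k\le n}S_k^2\le cn$ for all $n\ge1$;
\item[(ii)] $\sigma_z=\lim_n n^{-1/2}|S_n|_2$ exists, and $n^{-1/2}S_{\lfloor nu\rfloor}\toD\sigma_zW(u)$ in $D[0,L]$, for every integer $L\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
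Let $\mathcal F_t$ be generated by $\{e_s,s\le t\}$. The variable $\widetilde z_{t+\ell,\ell}$ is centred and independent of $\mathcal F_t$, so
\[
|E(z_{t+\ell}\mid\mathcal F_t)|_2=|E(z_{t+\ell}-\widetilde z_{t+\ell,\ell}\mid\mathcal F_t)|_2\le K\ell^{-a}.
\]
Thus $R_t=\sum_{\ell\ge1}E(z_{t+\ell}\mid\mathcal F_t)$ converges in $L_2$, with $|R_t|_2\le c$ and $E(z_t+R_t\mid\mathcal F_{t-1})=R_{t-1}$. Hence $D_t=z_t+R_t-R_{t-1}$ are martingale differences with $|D_t|_2\le c$. Being fixed functions of $(e_t,e_{t-1},\ldots)$, both $\{R_t\}$ and $\{D_t\}$ are stationary and ergodic, and
\begin{equation}\label{decomposition}
S_k=\sum_{t=1}^kD_t+R_0-R_k .
\end{equation}
Part (i) follows from Doob's inequality and $E\max_{1\le k\le n}R_k^2\le nER_0^2$. By (\ref{decomposition}) and the orthogonality of the $D_t$, $n^{-1/2}|S_n|_2\to|D_0|_2$. Part (ii) then follows from (F1), because for every $b>0$
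\[
P\Bigl(\max_{0\le k\le Ln}|R_k|>bn^{1/2}\Bigr)\le(Ln+1)\,P(R_0^2>b^2n)\to0 .\qedhere
\]
\end{proof}

The second lemma treats the location model.

\begin{lemma}\label{location}
Let $\{z_t\}$ be a centred $L_2$-decomposable Bernoulli shift with $a>1$, let $\eta>1/2$, and let Assumption \ref{horizon} hold. Then
\begin{itemize}
\item[(i)] $|N_m(z)|_2\le c$ whenever $\lceil a_m\rceil\le T_m$;
\item[(ii)] $N_m(z)\toD\sigma_z\sup_{u\ge1}u^{-\eta}|W(u)|$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $n=\lceil a_m\rceil$, $\gamma=\min\{\eta,1\}$ and $S_k=\sum_{t=m+1}^{m+k}z_t$. By stationarity, Lemma \ref{gordin} applies to these sums.

For $k\ge n$ we have $r_m(m+k)/k\le1$, so replacing $\eta$ by $\gamma$ in (\ref{weight}) can only increase $w_m(k)$. Bounding $(m+k)^{\gamma-1}$ first by $k^{\gamma-1}$ and then by $m^{\gamma-1}$, and using $mr_m\le n$, we obtain
\begin{equation}\label{bounds}
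k\,w_m(k)\le r_m^{\gamma-1/2}m^{1/2},\qquad w_m(k)\le n^{\gamma-1/2}k^{-\gamma}.
\end{equation}

For an integer $1\le L\le T_m/n$, let $N_{m,L}=\max_{n\le k\le Ln}w_m(k)|S_k|$. This is $N_m(z)$ without the training mean and without the range $k>Ln$. Splitting that range into dyadic blocks and using (\ref{bounds}) gives
\[
|N_m(z)-N_{m,L}|\le r_m^{\gamma-1/2}m^{1/2}|\bar z_m|+n^{\gamma-1/2}\sum_{i=0}^\infty(2^iLn)^{-\gamma}\max_{k\le2^{i+1}Ln}|S_k| .
\]
Take $L_2$ norms and apply Lemma \ref{gordin}(i) to each term. Since $\gamma>1/2$, the resulting geometric series converges, and
\begin{equation}\label{key}
|N_m(z)-N_{m,L}|_2\le c\,\bigl(r_m^{\gamma-1/2}+L^{1/2-\gamma}\bigr).
\end{equation}

Part (i) is the case $L=1$, because $N_{m,1}\le n^{-1/2}|S_n|$ by (\ref{bounds}).

For part (ii), fix $L$. By Assumption \ref{horizon}, $T_m/n\to\infty$, $n/m\to0$ and $mr_m/n\to1$. So, with $k=\lfloor nu\rfloor$ and uniformly in $1\le u\le L$,
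\[
n^{1/2}w_m(k)=\Bigl(\frac nk\Bigr)^{\eta}\Bigl(\frac{mr_m}{n}\Bigr)^{\eta-1/2}\Bigl(1+\frac km\Bigr)^{\eta-1}\to u^{-\eta}.
\]
Lemma \ref{gordin}(ii) and the continuous mapping theorem give
\[
N_{m,L}\toD Y_L=\sigma_z\sup_{1\le u\le L}u^{-\eta}|W(u)| .
\]
As $L\to\infty$, $Y_L$ increases to the limit in (ii). That limit is finite almost surely, since $|Y_L|_2\le\liminf_m|N_{m,L}|_2\le c$ by (i) and (\ref{key}). As $r_m\to0$, (\ref{key}) and (F2) complete the proof.
\end{proof}

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem \ref{main}]
We first bound $\delta=\widehat\beta_m-\beta_0$ in the usual way; compare Lemmas B.2 and B.4 of GRT. If $z$ and $v$ are any two of the sequences in Assumption \ref{shifts}, then $|z_tv_t|_2\le K^2$ and
\[
|z_tv_t-\widetilde z_{t,\ell}\widetilde v_{t,\ell}|_2\le|z_t-\widetilde z_{t,\ell}|_4\,|v_t|_4+|\widetilde z_{t,\ell}|_4\,|v_t-\widetilde v_{t,\ell}|_4\le2K^2\ell^{-a}.
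\]
So Lemma \ref{gordin}(i) applies to every entry of $\x_t\epsilon_t$ and of $\x_t\x_t'-\bC$. With $\mathbf b_m=m^{-1}\sum_{t=1}^m\x_t\epsilon_t$ and $\bC_m=m^{-1}\sum_{t=1}^m\x_t\x_t'$, it gives
\[
E\|\mathbf b_m\|^2\le cd/m,\qquad E\|\bC_m-\bC\|_F^2\le cd^2/m\to0 .
\]
Hence $s_{\min}(\bC_m)\ge\lambda/2$ with probability tending to one, and the normal equations $\bC_m\delta=\mathbf b_m$ yield $\|\delta\|=O_P((d/m)^{1/2})$.

Since $x_{1,t}=1$, the first normal equation reads $\sum_{t=1}^m\widehat\epsilon_t=0$. The left-hand side of (\ref{limit}) is therefore exactly $N_m(\widehat\epsilon)/\sigma$. Under $H_0$ and Assumption \ref{training}, $\widehat\epsilon_t=\epsilon_t-\sum_{j=1}^d\delta_jx_{j,t}$ for $1\le t\le m+T_m$. Also, $N_m(x_j)=N_m(x_j-Ex_{j,0})$, so $EN_m(x_j)^2\le c$ for all $j$ by Lemma \ref{location}(i). The triangle inequality for $N_m$ and the Cauchy--Schwarz inequality now give
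\[
\bigl|N_m(\widehat\epsilon)-N_m(\epsilon)\bigr|\le\sum_{j=1}^d|\delta_j|\,N_m(x_j)\le\|\delta\|\Bigl(\sum_{j=1}^dN_m(x_j)^2\Bigr)^{1/2}=O_P\Bigl(\frac{d}{m^{1/2}}\Bigr)=o_P(1).
\]
Lemma \ref{location}(ii), applied to $z=\epsilon$, proves (\ref{limit}).
\end{proof}

\end{document}
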